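# Learning nested logit models with unknown nesting tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nested logit model specifies how a user chooses from every subset, or *slate*, of $n$ items. We show that these models can be learned properly in polynomial time, with no assumption on the nesting tree or on the parameters. From $\tilde O(n^3/\varepsilon^3)$ choices on slates of two or three items, our algorithm outputs a nested logit model that is within total variation distance $\varepsilon$ of the truth on every slate. When the pairwise odds are bounded by a constant, $\tilde O(n^2/\varepsilon^2)$ choices suffice. A lower bound shows that the latter rate is optimal, up to logarithmic factors, for slates of constant size.

## 1 Introduction

A choice model assigns to each slate $S\subseteq[n]$ a distribution $p_S$ over the items of $S$. A learner can try only a few of the exponentially many slates, and must then predict choices on all the others. Which choice models can be learned in this sense, with little data and little computation, is a basic question in learning from preferences.

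The simplest model is the *multinomial logit* (Luce, 1959), in which an item is chosen with probability proportional to its weight. It can be learned on all slates in nearly linear time, whatever the weights are (Chierichetti et al., 2026). However, it cannot express substitution, because the odds between two items never depend on what else is offered.

The standard remedy is the *nested logit* (Williams, 1977; McFadden, 1978). The items are the leaves of a tree, and the user descends from the root, making a logit choice at each node. The tree is usually supplied by the analyst. It can be recovered from an idealized oracle that reports how a third item shifts the odds between two others (Benson et al., 2016). No finite sample implements this oracle, since the shifts can be arbitrarily small and the odds arbitrarily large. We therefore ask only for accurate predictions.

*Can every nested logit model be learned on all slates, in polynomial time, when its tree is unknown?*

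**Contributions.** We answer this question affirmatively. A *query* names a slate $S$ and returns an independent draw from $p_S$. The *odds* of $i$ against $j$ are $p_{\{i,j\}}(i)/p_{\{i,j\}}(j)$.

**Theorem 1.** *Consider a nested logit model on $n\ge3$ items, with an unknown tree of any depth. Let $\varepsilon,\delta\in(0,1/2)$, and let $B\in[1,\infty]$ be a given upper bound on the odds, where $B=\infty$ is allowed. There is an algorithm that makes*
$$\tilde O\!\left(\frac{n^2\,\min\{B,\,n/\varepsilon\}}{\varepsilon^2}\,\log\frac1\delta\right)$$
*queries, all on slates of size two or three, and runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it outputs a nested logit model $\hat p$ such that*
$$d_{\rm TV}(p_S,\hat p_S)\le\varepsilon\qquad\text{for every nonempty }S\subseteq[n].$$
*With $n$ times as many queries, the algorithm can be made non-adaptive.*

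We know of no earlier polynomial guarantee for this problem. For constant $B$, both the adaptive and the non-adaptive bounds are optimal up to logarithmic factors among algorithms that use pairs and triples (Theorem 9). For unbounded odds, a factor $n/\varepsilon$ remains between our upper and lower bounds.

### 1.1 Overview of algorithm

We describe a model by utilities $u_i$ and an ultrametric $\tau$, where $\tau_{ij}$ is the noise scale at the lowest common ancestor of $i$ and $j$. The algorithm has three phases.

The first phase estimates local quantities. A pair reveals its log-odds $(u_i-u_j)/\tau_{ij}$, and a triple reveals the ratios between its three values of $\tau$. Neither can be measured when the odds are extreme. Such pairs still constrain the tree. For example, suppose $i$ almost always beats $j$, while both are evenly matched with $k$. Then $i$ and $j$ must share a nest that excludes $k$.

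The second phase fits the estimates by a linear program. The obstacle is that the condition $\tau_{ij}\le\max\{\tau_{ik},\tau_{jk}\}$ is not convex. Relaxing it by a factor $1+\eta$ is unsafe, as these factors can multiply along a path. We impose exact constraints wherever the data certify them, and allow slack only in triangles that are nearly equilateral. In both cases the condition survives with the maximum replaced by an $\ell_\nu$ norm, for $\nu=\Theta(1/\eta)$.

The third phase rounds the solution to an ultrametric, losing only a factor $(2n)^{1/\nu}$. Finally, we prove that two models with close local quantities are close on every slate. The loss in this step is polylogarithmic, even if the two trees differ and have depth $n-1$.

### 1.2 Overview of information-theoretic lower bound

We hide one weak nest of two items in an otherwise uniform model. A query is informative only if it contains both items, and then it contributes $O(\varepsilon^2)$ to the KL divergence. Each of the $\binom n2$ pairs must therefore be offered $\Omega(1/\varepsilon^2)$ times. For non-adaptive learners, we put the weak nest inside a tight nest of three items, so that only one triple is informative.

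### 1.3 Other related work

Chierichetti et al. (2026) study the same guarantee for the multinomial logit and achieve it with $O(n\log n/\varepsilon^3)$ queries. For general random utility models, predicting all slates requires observing slates of size $\Omega(\sqrt n)$ (Chierichetti et al., 2024).

For nested logit, the closest work is that of Benson et al. (2016), and the idea of reading nests from shifts in odds is theirs. Kovach and Tserenjigmid (2022) give behavioral characterizations of the model. Yu et al. (2026) identify nests from $O(\log n)$ distinct slates. Exact identification necessarily needs a number of samples that depends on how pronounced the nests are. Aboutaleb et al. (2020) search over trees by mixed-integer programming. Pham and Mai (2026) give an approximation scheme for fitting the parameters, in time exponential in the number of nests with a free parameter.

Several of our techniques have precedents. Kandiros et al. (2023) learn latent tree Ising models by fitting local statistics and proving a local-to-global inequality. Choo et al. (2024) orient polytrees by making only those structural decisions that a test certifies, and then bounding the cost of the rest. Constraint (C2) below is of this kind. Fitting an ultrametric by bottleneck paths is classical (see Farach et al., 1995), and our logarithmic rounding loss is analogous to that in Gromov's (1987) tree approximation lemma.

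### 1.4 Outline of paper

Section 2 defines the model. Section 3 gives the non-adaptive algorithm and its analysis, and Section 4 saves a factor $n$ by adaptivity. Section 5 proves the lower bounds and Section 6 lists open questions. The proofs of the lemmas are in Appendix A.

## 2 Preliminaries and tools from previous work

### 2.1 Notation

Logarithms are natural, $H$ is entropy, and $\tilde O$ hides polylogarithmic factors in $n/\varepsilon$. An *ultrametric* is a symmetric function $\tau$ with $\tau_{ii}=0$, with $\tau_{ij}>0$ for $i\neq j$, and with $\tau_{ij}\le\max\{\tau_{ik},\tau_{jk}\}$.

The *sides* of a triple $Q$ are its three pairs. In an ultrametric the two longest sides are equal, so $Q$ has an *outgroup*: an item whose two sides both have maximal length. For a side $e$ of $Q$, put
$$\rho^Q_e=\tau_e\big/\max_{f\subset Q}\tau_f .$$

### 2.2 Nested logit definitions

**Definition 2.** A *nested logit model* is a pair $M=(u,\tau)$, where $u\in\mathbb R^n$ and $\tau$ is an ultrametric. Set $V(\{i\})=u_i$ and $p_{\{i\}}(i)=1$. If $|S|\ge2$ and $S$ has diameter $T$, its *children* are the classes of the equivalence relation $\tau_{ij}<T$. Summing over the children, define
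$$V(S)=T\log\sum_C e^{V(C)/T},\qquad p_S(i)=e^{(V(C)-V(S))/T}\,p_C(i)\quad\text{for }i\in C. \tag{1}$$
The *nests* of $S$ are $S$, its children, their children, and so on.

This is the usual multi-level model with dissimilarity parameters in $(0,1]$, the range consistent with utility maximization. The value $\tau_{ij}$ is the product of these parameters from the root to the lowest common ancestor of $i$ and $j$.

We use three immediate consequences of (1).

- The log-odds of $i$ against $j$ are $a_{ij}=(u_i-u_j)/\tau_{ij}$.
- Replacing $(u,\tau)$ by $((u-b)/c,\tau/c)$, with $c>0$, replaces $V$ by $(V-b)/c$ and preserves every $p_S$.
- Equation (1) remains valid if the children are grouped into larger parts. Indeed, a union of two or more children has diameter $T$ and has those same children.

Part (a) of the next lemma is the entropy representation of nested logit (Verboven, 1996; Fosgerau et al., 2020), written for ultrametrics.

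**Lemma 3.** *Let $S\subseteq[n]$ be nonempty.*

*(a) For a distribution $q$ on $S$, let $H_t(q)$ be the entropy of the class of a $q$-random item under the relation $\tau_{ij}\le t$. Then*
$$V(S)=\max_q\Big\{\sum_i q_iu_i+\int_0^\infty H_t(q)\,dt\Big\}.$$

*(b) $V(S)$ is nondecreasing in $S$ and in $\tau$. For two models, with norms taken over $S$,*
$$|V(S)-V'(S)|\le\|u-u'\|_\infty+\|\tau-\tau'\|_\infty\log n .$$

*(c) For $i\in S$, put $S_t=\{j\in S:\tau_{ij}\le t\}$. Then*
$$-\log p_S(i)=\int_0^\infty\frac{V(S_t)-u_i}{t^2}\,dt .$$
*In particular, $p_S(i)\le p_R(i)$ whenever $i\in R\subseteq S$.*

## 3 Recovering a good model from pairs and triples

Fix a sufficiently small universal constant $c>0$, and set
$$L=\Big\lceil\log\frac{4n}{\varepsilon}\Big\rceil+3,\qquad \eta=\frac{\varepsilon}{200L^4},\qquad \xi=c\eta,\qquad B_0=\min\{B,e^{L+5}\}.$$
Note that $L\ge6$ and $B_0=O(\min\{B,n/\varepsilon\})$. Let $\mathrm{clip}$ denote projection onto $[-(L+5),L+5]$. To *measure* a slate is to query it $m=\Theta(B_0\,\xi^{-2}\log(n/\delta))$ times and record the empirical frequencies $f_S$.

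### 3.1 Algorithm

**Phase 1: Estimate local quantities.** Measure every pair and set
$$\hat a_{ij}=\mathrm{clip}\Big(\log\frac{f_{\{i,j\}}(i)}{f_{\{i,j\}}(j)}\Big).$$
Call a pair *near* if $|\hat a_{ij}|\le L+3$, and *far* otherwise. A near pair is *core* if $|\hat a_{ij}|\le L+1$. A triple is *near* if all its sides are near.

Measure every triple. For each ordering $(i,j,k)$ of a triple $Q$, define
$$\hat Y_{kj}=2\log\frac{f_Q(k)}{f_Q(j)}-\hat a_{kj}-\hat a_{ki}-\hat a_{ij}.$$
Let $\phi(a)=\log(2+e^a+e^{-a})$ and $W=\{l\in Q:f_Q(l)\ge 1/(8B_0)\}$. If $k\notin W$, set $\hat\rho^Q_{ij}=1$. Otherwise set
$$\hat\rho^Q_{ij}=1-\frac{\min_{l\in W\setminus\{k\}}\hat Y_{kl}}{\phi(\hat a_{ij})},\quad\text{projected onto }[0,1]. \tag{2}$$

**Phase 2: Solve a linear program.** There is a variable $x_i$ for each item, $y_{ij}=y_{ji}$ for each near pair, and $w_Q$ for each near triple. Write $s_{ij}$ for the sign of $\hat a_{ij}$. Find any solution of the following constraints, where (C3) and (C4) range over ordered triples $(i,j,k)$.

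- **(C1)** If $ij$ is near, require $y_{ij}\ge1$ and $|x_i-x_j-\hat a_{ij}y_{ij}|\le\eta y_{ij}$. If $ij$ is far, require $s_{ij}(x_i-x_j)\ge1$.
- **(C2)** For each side $e$ of a near triple $Q$, require $|y_e-\hat\rho^Q_e w_Q|\le\eta w_Q$. If $\hat\rho^Q_e<1-\eta$, also require that $y$ be equal on the other two sides.
- **(C3)** Suppose $ij$ is core, $ik$ is far and $jk$ is near. If $s_{ik}(\hat a_{ij}+\hat a_{jk})\ge L+2$, require $s_{ik}(x_i-x_k)\ge Ly_{ij}$. Otherwise require $y_{jk}\ge y_{ij}$.
- **(C4)** Suppose $ij$ is core, $ik$ and $jk$ are far, and $s_{ik}\hat a_{ij}\ge0$. Require $s_{ik}(x_i-x_k)\ge Ly_{ij}$.

**Phase 3: Round to an ultrametric.** Give the edges of the complete graph the positive lengths
$$d_{ij}=\begin{cases}\max\{y_{ij},\,|x_i-x_j|/L\}&\text{if $ij$ is near},\\ |x_i-x_j|/L&\text{if $ij$ is far}.\end{cases}$$
Let $\hat\tau_{ij}$ be the minimum, over paths from $i$ to $j$, of the longest edge on the path. This is an ultrametric, and a minimum spanning tree computes it. Output $\hat M=(x,\hat\tau)$.

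### 3.2 Analysis

By the Chernoff bound and a union bound, with probability at least $1-\delta$ all slates $S$ of size two or three satisfy
$$|f_S(i)-p_S(i)|\le\xi\,\max\{p_S(i),\,1/(16B_0)\}\qquad\text{for all }i\in S. \tag{3}$$

**Lemma 4.** *If (3) holds, then $|\hat a_{ij}-\mathrm{clip}(a_{ij})|=O(\xi)$ for all pairs. Moreover, $|\hat\rho^Q_e-\rho^Q_e|=O(\xi)$ for every triple $Q$ whose three log-odds are at most $L+5$ in absolute value.*

Call the estimates *accurate* if $|\hat a_{ij}-\mathrm{clip}(a_{ij})|\le\eta$ for all pairs, and if $\hat\rho^Q_e\in[0,1]$ is within $\eta$ of $\rho^Q_e$ for all near triples. The first condition implies:

- a near pair has $|\hat a_{ij}-a_{ij}|\le\eta$;
- a far pair has $s_{ij}a_{ij}>L+3-\eta$.

Thus Lemma 4 applies to all near triples, and for small $c$ it shows that the estimates are accurate. The rest of the analysis uses only this property.

The next two lemmas say that the linear program admits the truth, and that rounding barely changes the pairs that matter.

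**Lemma 5.** *If the estimates are accurate, the linear program is feasible. Also, $s_{ik}=s_{jk}$ whenever $ij$ is core and both $ik$ and $jk$ are far.*

**Lemma 6.** *Suppose the estimates are accurate. For every feasible solution and every pair with $|a_{ij}|<L-2$,*
$$(2n)^{-5\eta}\,y_{ij}\le\hat\tau_{ij}\le y_{ij}.$$

The last ingredient passes from pairs and triples to a whole slate. It does not assume that the two models have the same tree.

**Lemma 7.** *Let $M$ and $M'$ be models on a set $S$ of at most $n$ items, and let $\gamma\le1/(14L)$. Suppose $|a_{ij}|\le L$ and $|a'_{ij}-a_{ij}|\le\gamma$ for all pairs. Suppose also that*
$$\Big|\frac{\tau'_{ik}}{\tau'_{ij}}-\frac{\tau_{ik}}{\tau_{ij}}\Big|\le\gamma\qquad\text{for all distinct $i,j,k$ with }\tau_{ik}\le\tau_{ij}.$$
*Then $d_{\rm TV}(p_S,p'_S)\le11\gamma L^{3/2}$.*

**Proof of Theorem 1.** Assume (3), so that the estimates are accurate. By Lemma 5 the algorithm outputs a model $\hat M$. Write $b_{ij}=(x_i-x_j)/\hat\tau_{ij}$ for its log-odds. Fix a slate $S$ and let
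$$D=\{j\in S: a_{ij}\ge L-2\text{ for some }i\in S\setminus\{j\}\},\qquad R=S\setminus D.$$
An item of largest utility in $S$ lies in $R$, so $R$ is nonempty.

*Both models almost ignore $D$.* Let $a_{ij}\ge L-2$. If $ij$ is far, then $x_i-x_j=Ld_{ij}$. If $ij$ is near, (C1) gives $x_i-x_j\ge(L-3)y_{ij}$, and hence $x_i-x_j\ge(L-3)d_{ij}$. Since $\hat\tau\le d$, we get $b_{ij}\ge L-3$ in both cases.

By Lemma 3(c), each $j\in D$ is therefore chosen from $S$ with probability at most $e^{-(L-3)}\le\varepsilon/(4n)$, in either model. Lemma 3(c) also shows that deleting $D$ can only raise the probabilities of items in $R$. So
$$d_{\rm TV}(p_S,p_R)=p_S(D)\le\varepsilon/4,\qquad d_{\rm TV}(\hat p_S,\hat p_R)=\hat p_S(D)\le\varepsilon/4.$$

*The models are close on $R$.* All pairs in $R$ have $|a_{ij}|<L-2$. By Lemma 6,
$$1\le y_{ij}/\hat\tau_{ij}\le e^{5\eta L}\le1+6\eta L.$$
By (C1), $(x_i-x_j)/y_{ij}$ is within $2\eta$ of $a_{ij}$. Hence $|b_{ij}-a_{ij}|\le7\eta L^2$.

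Now take $Q=\{i,j,k\}\subseteq R$ with $\tau_{ik}\le\tau_{ij}$. Then $\rho^Q_{ij}=1$ and $\rho^Q_{ik}=\tau_{ik}/\tau_{ij}$. By (C2), each $y_e/w_Q$ is within $2\eta$ of $\rho^Q_e$. So $y_{ik}/y_{ij}$ is within $5\eta$ of $\tau_{ik}/\tau_{ij}$, and $\hat\tau_{ik}/\hat\tau_{ij}$ is within $7\eta L^2$ of it. Lemma 7 with $\gamma=7\eta L^2$ gives
$$d_{\rm TV}(p_R,\hat p_R)\le77\eta L^{7/2}\le\varepsilon/2 .$$
The triangle inequality yields $d_{\rm TV}(p_S,\hat p_S)\le\varepsilon$.

*Cost.* The algorithm makes $O(n^3m)$ non-adaptive queries. Rounding the estimates to precision $\xi$, with $\hat a$ kept antisymmetric, preserves their accuracy. The linear program then has polynomial bit size and is solved in polynomial time. Lemma 8 below gives accurate estimates from $O(n^2\log(n/\xi))$ measurements, which proves the adaptive bound. ∎

## 4 Querying fewer triples

For $Q=\{i,j,k\}$ we have $\rho^Q_{ij}=\min\{1,\tau_{ij}/\tau_{ik}\}$. For a fixed item $i$, the quantities we need are thus ratios among only $n-1$ numbers. They can be found by approximately sorting those numbers. Some comparisons cannot be measured because $j$ and $k$ have extreme odds. If $j$ and $k$ lie on the same side of $i$ in utility, this itself certifies that $\tau_{ij}=\tau_{ik}$.

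**Lemma 8.** *After measuring all pairs, a polynomial-time procedure adaptively measures $O(n^2\log(n/\xi))$ triples and returns estimates that are accurate whenever (3) holds.*

Here the samples for all triples are regarded as drawn in advance and revealed on demand. The probability of (3) is therefore unchanged.

## 5 Lower bound

The bounds below hold even for improper learners with unlimited computation.

**Theorem 9.** *Let $n\ge3$ and $\varepsilon\le1/30$. Suppose a learner makes at most $N$ queries. Suppose that, for every nested logit model with equal utilities, its predictions are within total variation distance $\varepsilon$ on all slates with probability at least $2/3$.*

*(a) If it queries slates of size at most $s$, then $N=\Omega(n^2/(s\varepsilon^2))$.*

*(b) If it is non-adaptive and queries slates of size at most three, then $N=\Omega(n^3/\varepsilon^2)$.*

**Proof.** All utilities are zero, so all odds equal one. Put $\beta=15\varepsilon$ and $\lambda=2^{-\beta}$.

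(a) Let $M^0$ have $\tau_{ij}=1$ for all pairs. For a pair $e$, obtain $M^e$ by lowering $\tau_e$ to $1-\beta$. The two models agree on slates that do not contain $e$. On a slate $S\supseteq e$ of size $\sigma$, the model $M^0$ is uniform, while $M^e$ gives weight $\lambda$ to the two items of $e$ and weight one to the others. Thus
$$d_{\rm KL}(p^0_S\,\|\,p^e_S)=\log\Big(1+\frac{2(\lambda-1)}\sigma\Big)-\frac2\sigma\log\lambda\le\frac2\sigma(\lambda-1-\log\lambda)\le\frac{\beta^2}\sigma. \tag{4}$$

On a triple containing $e$, the probability of the third item differs between the models by
$$\frac1{1+2^{1-\beta}}-\frac13\ge\frac{2\log2}9\,\beta>2\varepsilon.$$
No output is correct for both models. The laws of the learner's transcript, including its output, therefore have total variation distance at least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$.

Now sum over $e$ and apply the chain rule, with all expectations taken under $M^0$. By (4), a query of size $\sigma\le s$ contributes at most $\binom\sigma2\beta^2/\sigma\le s\beta^2/2$ to the sum. Hence $Ns\beta^2/2\ge\frac29\binom n2$.

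(b) Some triple $Q$ is queried at most $N/\binom n3$ times in expectation. Let $\tau=\zeta<1$ on the sides of $Q$, and $\tau=1$ on all other pairs. Compare this model with the one in which a single side of $Q$ is lowered to $(1-\beta)\zeta$.

By scale invariance, the two models behave on $Q$ exactly as in part (a). On every other slate of size at most three, their KL divergence tends to zero as $\zeta\to0$. The argument of part (a) gives $\beta^2N/\binom n3\ge2/9$ in the limit. ∎

The models $M^0$ and $M^e$ agree on all pairs, so slates of size three are also necessary.

## 6 Conclusion and discussion

Nested logit models of arbitrary depth can be learned properly, on all slates and in polynomial time, without knowing the tree and without any separation assumption. For bounded odds, our query complexity is optimal up to logarithmic factors among algorithms that use pairs and triples.

Three questions remain.

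- For unbounded odds, the adaptive complexity with triples lies between $\Omega(n^2/\varepsilon^2)$ and $\tilde O(n^3/\varepsilon^3)$. The extra cost comes from resolving odds as large as $n/\varepsilon$ for every pair.
- Theorem 9 leaves open whether nearly linearly many queries suffice when large slates are allowed.
- Our output tree may be deeper than the true one. We do not know whether a prescribed depth can be kept in polynomial time.

## A Deferred proofs

### A.1 Basic identities

**Proof of Lemma 3.** (a) Induct on $|S|$. The claim is trivial for one item. Otherwise let $T$ be the diameter, $\bar q$ the law of the child containing a $q$-random item, and $q^C$ the conditional law on a child $C$. We have $H_t(q)=0$ for $t\ge T$. For $t<T$, the chain rule gives $H_t(q)=H(\bar q)+\sum_C\bar q_CH_t(q^C)$. Since each child has diameter below $T$, the objective equals
$$TH(\bar q)+\sum_C\bar q_C\Big(\sum_{i\in C}q^C_iu_i+\int_0^\infty H_t(q^C)\,dt\Big).$$
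By induction, maximizing over the $q^C$ leaves $TH(\bar q)+\sum_C\bar q_CV(C)$. By Gibbs' variational principle, its maximum over $\bar q$ is $T\log\sum_Ce^{V(C)/T}$.

(b) Enlarging $S$ enlarges the set of feasible $q$. Increasing $\tau$ refines every partition, so it increases every $H_t$. If $\tau'\le\tau+\Delta$ with $\Delta\ge0$, then $H'_{t+\Delta}(q)\le H_t(q)$. Also $H'_t(q)\le\log n$ on $[0,\Delta]$. Hence the integral for $\tau'$ exceeds that for $\tau$ by at most $\Delta\log n$, and the bound follows by symmetry.

(c) Let $\{i\}=N_0\subset N_1\subset\dots\subset N_h=S$ be the nests containing $i$, with diameters $0=T_0<T_1<\dots<T_h$, and put $T_{h+1}=\infty$. Then $S_t=N_g$ for $T_g\le t<T_{g+1}$. By (1),
$$-\log p_S(i)=\sum_{g=1}^h\frac{V(N_g)-V(N_{g-1})}{T_g}.$$
Substituting $1/T_g=\int_{T_g}^\infty t^{-2}dt$ and telescoping gives the formula. The last claim follows from (b). ∎

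### A.2 Estimating the local quantities

**Proof of Lemma 4.** Consider a pair. If both choice probabilities are at least $1/(16B_0)$, then (3) estimates each with relative error $\xi$, and the claim follows. Otherwise the larger odds exceed $15B_0$, which forces $B_0=e^{L+5}$. The true and empirical log-odds then both exceed $L+5$ in absolute value, with the same sign, and are clipped to the same number.

Now let $Q=\{i,j,k\}$ be as in the lemma, so all its odds are at most $B_0$. Let $k$ be an outgroup. Put $T=\tau_{ik}=\tau_{jk}$, $r=\tau_{ij}/T$ and $v=V(\{i,j\})$. The targets are $\rho^Q_{ij}=r$ and $\rho^Q_{ik}=\rho^Q_{jk}=1$.

We have $p_Q(k)=1/(1+e^{(v-u_k)/T})$ and $0\le v-\max\{u_i,u_j\}\le T\log2$. Hence
$$p_Q(k)\ge\frac1{1+2B_0},\qquad p_Q(i)+p_Q(j)\ge\frac1{1+B_0}.$$
By (3), $W$ contains $k$ and at least one other item. Also by (3), every item of $W$ has probability at least $1/(16B_0)$, so its frequency has relative error at most $\xi$.

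Let $Y$ be defined like $\hat Y$, using the true probabilities and log-odds. Then $Y$ is antisymmetric, and $\hat Y=Y+O(\xi)$ on pairs of items in $W$. Put $h=(v-u_j)/\tau_{ij}=\log(1+e^{a_{ij}})$. From (1) and the definition of $a$,
$$\log\frac{p_Q(k)}{p_Q(j)}=a_{kj}+(1-r)h,\qquad a_{kj}-a_{ki}=r\,a_{ij}.$$
Therefore $Y_{kj}=(1-r)(2h-a_{ij})=(1-r)\phi(a_{ij})$. Since $\phi$ is even, $Y_{ki}$ has the same value.

The function $\phi$ is 1-Lipschitz and greater than one, so (2) gives $\hat\rho^Q_{ij}=r+O(\xi)$. For the side $jk$, the estimate is exactly one if $i\notin W$. If $i\in W$, the minimum in (2) is at most $\hat Y_{ik}=-Y_{ki}+O(\xi)\le O(\xi)$. So $\hat\rho^Q_{jk}\ge1-O(\xi)$. The side $ik$ is symmetric. ∎

### A.3 Feasibility and rounding

**Proof of Lemma 5.** Take $x=u$, $y=\tau$, and let $w_Q$ be the diameter of $Q$. Scale the model up until the two lower bounds of $1$ in (C1) hold. All other constraints are homogeneous.

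Accuracy gives the remaining inequalities in (C1) and (C2). If $\hat\rho^Q_e<1-\eta$, then $\rho^Q_e<1$. So $e$ is the strictly shortest side, and the other two are equal.

For (C3), put $s=s_{ik}$, $r=\tau_{jk}/\tau_{ij}$ and $g(t)=s\,a_{ij}+t\,s\,a_{jk}$. Then $g(r)=s(u_i-u_k)/\tau_{ij}$. If $r<1$, then $\tau_{ik}=\tau_{ij}$, and so
$$g(r)=s\,a_{ik}>L+3-\eta. \tag{5}$$

- Suppose $s(\hat a_{ij}+\hat a_{jk})\ge L+2$. We need $g(r)\ge L$, which is (5) when $r<1$. As $ij$ is core, $s\hat a_{jk}\ge1$, so $g$ is increasing. For $r\ge1$ this gives $g(r)\ge g(1)\ge L+2-2\eta\ge L$.
- Otherwise $g(0)\le L+1+\eta$ and $g(1)<L+2+2\eta$. Since $g$ is affine, (5) cannot hold for $r<1$. Thus $r\ge1$, as required.

Finally, let $ij$ be core and let $ik$ and $jk$ be far. From $\tau_{ij}\le\max\{\tau_{ik},\tau_{jk}\}$ we get
$$\max\{|u_i-u_k|,\,|u_j-u_k|\}>(L+3-\eta)\,\tau_{ij}. \tag{6}$$
If $s_{ik}\ne s_{jk}$, then $|u_i-u_j|$ is at least this maximum, contradicting $|a_{ij}|\le L+1+\eta$. So the two signs have a common value $s$. If $s\hat a_{ij}\ge0$, then
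$$s(u_j-u_k)=s(u_i-u_k)-s\,a_{ij}\tau_{ij}\le s(u_i-u_k)+\eta\tau_{ij}.$$
With (6), this gives $s(u_i-u_k)>(L+3-2\eta)\tau_{ij}$, which proves (C4). ∎

**Proof of Lemma 6.** Let $\nu=1/(5\eta)$. Since $\eta\le1/20$, we have $(1+\eta)^\nu\le2(1-2\eta)^\nu$. We first show that, for all distinct $i,j,k$,
$$d_{ij}^\nu\le\max\Big\{\Big(\frac{|x_i-x_j|}L\Big)^\nu,\ d_{ik}^\nu+d_{jk}^\nu\Big\}. \tag{7}$$

If $ij$ is not core, then $d_{ij}=|x_i-x_j|/L$. This is the definition for a far pair, and it follows from (C1) for a near pair. For a core pair it suffices to prove $y_{ij}^\nu\le d_{ik}^\nu+d_{jk}^\nu$. There are three cases.

- At least one of $ik$ and $jk$ is far. Then (C3) or (C4) applies to $(i,j,k)$ or to $(j,i,k)$; for (C4) this uses the sign claim in Lemma 5. The constraint gives $y_{ij}\le\max\{d_{ik},d_{jk}\}$.
- The triple $Q=\{i,j,k\}$ is near, and $\hat\rho^Q_{ik}<1-\eta$ or $\hat\rho^Q_{jk}<1-\eta$. Then (C2) forces $y_{ij}=y_{jk}$ or $y_{ij}=y_{ik}$, respectively.
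- The triple is near and both estimates are at least $1-\eta$. Then $y_{ik},y_{jk}\ge(1-2\eta)w_Q$ and $y_{ij}\le(1+\eta)w_Q$. The choice of $\nu$ gives $y_{ij}^\nu\le y_{ik}^\nu+y_{jk}^\nu$.

This proves (7).

Now let $|a_{ij}|<L-2$. The pair is near, and (C1) gives $|x_i-x_j|\le(L-1)y_{ij}$. Hence $\hat\tau_{ij}\le d_{ij}=y_{ij}$.

For the lower bound, define the cost of a path as the sum of $d_e^\nu$ over its edges. Among the simple paths from $i$ to $j$ of minimum cost $Z$, choose $i=v_0,\dots,v_h=j$ with the fewest edges.

Suppose some $x_{v_t}$ is not strictly between $x_{v_{t-1}}$ and $x_{v_{t+1}}$. Then
$$|x_{v_{t-1}}-x_{v_{t+1}}|/L\le\max\{d_{v_{t-1}v_t},\,d_{v_tv_{t+1}}\}.$$
By (7), skipping $v_t$ does not increase the cost, a contradiction. So $x$ is monotone along the path, and $|x_i-x_{v_t}|\le|x_i-x_j|$ for all $t$. Applying (7) to the pair $iv_t$ and the item $v_{t-1}$, induction on $t$ gives
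$$d_{iv_t}^\nu\le\Big(\frac{|x_i-x_j|}L\Big)^\nu+\sum_{g=1}^t d_{v_{g-1}v_g}^\nu .$$
At $t=h$ this yields $y_{ij}^\nu\le(1-1/L)^\nu y_{ij}^\nu+Z$. As $\nu\ge L$, we obtain $Z\ge y_{ij}^\nu/2$.

Some simple path from $i$ to $j$ has all its edges of length at most $\hat\tau_{ij}$, so $Z\le n\hat\tau_{ij}^\nu$. Hence $\hat\tau_{ij}\ge(2n)^{-1/\nu}y_{ij}$. ∎

### A.4 From triples to all slates

**Proof of Lemma 7.** Assume $|S|\ge2$. We pass through a model that has the tree of $M$ and nearly the parameters of $M'$. For $i\ne j$, let
$$N(i,j)=\{k\in S:\tau_{ik}\le\tau_{ij}\},$$
the smallest nest of $M$ containing $i$ and $j$. Let $\tilde\tau_{ij}$ be its diameter under $\tau'$.

The nests $N(i,k)$ and $N(j,k)$ share the item $k$, so one contains the other, and the larger contains $N(i,j)$. Thus $\tilde\tau$ is an ultrametric. By hypothesis, every $k\in N(i,j)$ has $\tau'_{ik}\le(1+\gamma)\tau'_{ij}$. Since $\tau'$ is an ultrametric, it follows that
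$$\tau'\le\tilde\tau\le(1+\gamma)\tau'. \tag{8}$$
Let $\tilde M=(u',\tilde\tau)$.

*Step 1: $M'$ is close to $\tilde M$.* Fix $i$ and use the notation of Lemma 3(c). By (8), $\tilde S_t\supseteq S'_{t/(1+\gamma)}$. Lemma 3(b) then gives $\tilde V(\tilde S_t)\ge V'(S'_{t/(1+\gamma)})$. Changing variables in Lemma 3(c),
$$-\log\tilde p_S(i)\ge\frac{-\log p'_S(i)}{1+\gamma}.$$
That is, $p'_S(i)\ge\tilde p_S(i)^{1+\gamma}$. Therefore
$$d_{\rm TV}(\tilde p_S,p'_S)\le\sum_i\tilde p_S(i)\big(1-\tilde p_S(i)^\gamma\big)\le\gamma H(\tilde p_S)\le\gamma L .$$

*Step 2: $\tilde M$ is close to $M$.* Let $N$ be a nest of $M$ with at least two items. Let $T$ and $\tilde T$ be its diameters under $\tau$ and $\tilde\tau$. Items in different children of $N$ are at $\tilde\tau$-distance exactly $\tilde T$. So each child of $N$ in $M$ is a union of children of $N$ in $\tilde M$. By the grouping property of (1), both models can be evaluated along the tree of $M$.

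Fix $j\in N$. The two models choose a child $C$ of $N$ with probabilities $q_C\propto e^{z_C}$ and $\tilde q_C\propto e^{\tilde z_C}$, where
$$z_C=\frac{V(C)-u_j}T,\qquad\tilde z_C=\frac{\tilde V(C)-u'_j}{\tilde T}.$$
These are the values of $C$ in the normalized models $((u-u_j)/T,\tau/T)$ and $((u'-u'_j)/\tilde T,\tilde\tau/\tilde T)$. We compare the parameters of those two models.

- By (8), every pair has $|\tilde a_{kl}-a_{kl}|\le\gamma(L+\gamma)+\gamma\le2\gamma L$. If $k$ and $j$ lie in different children, the normalized utility of $k$ is $a_{kj}$. Otherwise it is $a_{kl}+a_{lj}$, for any $l$ in another child. The same formulas hold in $\tilde M$, so the normalized utilities differ by at most $4\gamma L$.
- Let $k\ne k'$ lie in one child and $l$ in another. The normalized distances between $k$ and $k'$ are $\tau_{kk'}/\tau_{kl}$ and $\tilde\tau_{kk'}/\tilde\tau_{kl}$. By the hypothesis and (8), they differ by at most $3\gamma$.

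By Lemma 3(b), $\Delta_C=\tilde z_C-z_C$ satisfies $|\Delta_C|\le\theta$, where $\theta=7\gamma L\le1/2$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$d_{\rm KL}(q\,\|\,\tilde q)=\log\mathbb E_q\,e^{\Delta-\mathbb E_q\Delta}\le\mathrm{Var}_q(\Delta).$$
Let $C^*$ maximize $q_C$. Then
$$\mathrm{Var}_q(\Delta)\le\mathbb E_q(\Delta-\Delta_{C^*})^2\le4\theta^2(1-q_{C^*})\le4\theta^2H(q),$$
where the last step uses $H(q)\ge-\log q_{C^*}\ge1-q_{C^*}$.

Weight this bound by $p_S(N)$ and sum over the nests $N$. The chain rules for KL divergence and for entropy give
$$d_{\rm KL}(p_S\,\|\,\tilde p_S)\le4\theta^2H(p_S)\le4\theta^2L .$$
By Pinsker's inequality, $d_{\rm TV}(p_S,\tilde p_S)\le\theta\sqrt{2L}\le10\gamma L^{3/2}$. Adding the bound of Step 1 proves the lemma. ∎

### A.5 Adaptive estimation

**Proof of Lemma 8.** Assume (3), so the pair estimates have error at most $\eta$. For each item $i$ and sign $s\in\{\pm1\}$, let
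$$A_i^s=\{j\ne i:\ ij\text{ is near and }s\,\hat a_{ij}\ge-\eta\}.$$
Every side of a near triple has an endpoint $i$ whose utility is largest or smallest in the triple. The other two items $j,k$ then lie in a common set $A_i^s$. As $\rho^Q_{ij}=\min\{1,\tau_{ij}/\tau_{ik}\}$, it suffices to estimate these ratios for all $j,k$ within each of the $2n$ sets. Fix one set $A=A_i^s$ and write $t_j=\tau_{ij}$.

*Comparisons.* To compare $j,k\in A$ means to estimate $(t_j,t_k)/\max\{t_j,t_k\}$ within $O(\xi)$. If $|\hat a_{jk}|\le L+4$, measure $\{i,j,k\}$ and apply Lemma 4.

Otherwise $|a_{jk}|>L+4-\eta$. Put $T=\max\{t_j,t_k\}$. Both $s(u_i-u_j)$ and $s(u_i-u_k)$ lie in $[-2\eta T,(L+3+\eta)T]$, so $|u_j-u_k|\le(L+3+3\eta)T$. Hence $\tau_{jk}<T$, which forces $t_j=t_k$. The answer is then $(1,1)$, and no measurement is needed.

*Sorting.* Maintain a list of *pivots* in increasing order of $t$, with consecutive values differing by a factor of at least two. Process each $j\in A$ by binary search in this list.

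- If a comparison with a pivot $P$ returns two estimates that are both at least $1/3$, assign $j$ to $P$ and stop. Then $t_j/t_P\in[1/4,4]$.
- Otherwise the comparison certifies either $t_j\le t_P/2$ or $t_j\ge2t_P$, and the search continues in that direction.

If the search ends without an assignment, $j$ has been compared with the pivots adjacent to its position. Insert it as a new pivot, assigned to itself. This preserves the invariant.

Afterwards, compare each $j$ with all pivots within $h=\lceil\log_2(1/\xi)\rceil+4$ positions of its own. In total this takes $O(n\log(n/\xi))$ comparisons.

*Reading off the ratios.* Let $j,k\in A$. If their pivots are more than $h$ positions apart, the smaller of $t_j,t_k$ is at most $16\cdot2^{-h}\le\xi$ times the larger, and the list tells us which is smaller. Output $0$ or $1$ accordingly.

Otherwise both items have been compared with the pivot $P$ of $k$. Put
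$$(\alpha_1,\alpha_2)=\frac{(t_j,t_P)}{\max\{t_j,t_P\}},\qquad(\beta_1,\beta_2)=\frac{(t_k,t_P)}{\max\{t_k,t_P\}}.$$
Then
$$\min\Big\{1,\frac{t_j}{t_k}\Big\}=\frac{\alpha_1\beta_2}{\max\{\alpha_1\beta_2,\ \alpha_2\beta_1\}}.$$
One of $\alpha_1,\alpha_2$ equals one, and $\beta_1,\beta_2\ge1/4$, so the denominator is at least $1/4$. Substituting the estimates gives a value in $[0,1]$ with error $O(\xi)$. This is at most $\eta$ when $c$ is small enough. ∎
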